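# The Price of Having No Critic: GRPO's Scaling Law is a Minimax Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Group relative policy optimization (GRPO) replaces the critic by a group mean. Its U-statistic analysis (Zhou et al., 2026) gives a scaling law in three variance components $c_1,c_2,c_3$. At an equal sampling budget, the normalized mean squared error of optimally tuned GRPO exceeds that of an oracle critic by $2\sqrt{c_1c_3}$. We prove that this excess is essentially unavoidable. For any policy with bounded scores whose Fisher information has effective rank $r$, we construct two-valued rewards on which every algorithm has excess at least $(2\sqrt{1-1/r}-o(1))\sqrt{c_1c_3}$, as the optimal group size grows. The algorithm may be biased, pool prompts, and choose group sizes sequentially. The order $1/r$ is sharp: for a softmax policy, a two-stage rule beats every fixed-size GRPO by a fraction $\Theta(1/r)$ of the excess. We also show that at each finite group size $G$, GRPO is minimax up to a relative error $2/\{G(G-1)\}$, and that no algorithm is always within a constant factor of the oracle. The sequential lower bounds transfer, with their constants, to the suboptimality gap of the learned policy.

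## 1 Introduction

Reasoning models are trained by sampling outputs, scoring them with a verifier, and following an estimated policy gradient. Sampling accounts for much of the cost, so the accuracy obtained per sampled output, or *rollout*, matters. The classical way to improve this accuracy is to subtract from each reward the value of its prompt, as supplied by a critic. GRPO (Shao et al., 2024) has no critic. It draws $G$ rollouts for each of $B$ prompts and subtracts the group mean.

Zhou et al. (2026) observed that the resulting gradient is a U-statistic, and derived a scaling law for its mean squared error (MSE). In the exact form of Gong et al. (2026c), with $N=BG$,

$$N\cdot\mathrm{MSE}=c_1G+c_2+\frac{c_3}{G-1}.\tag{1}$$

Here $c_1$ measures variation between prompts, $c_2$ is the within-prompt variance with a perfect critic, and $c_3$ is the cost of estimating the baseline. The last term vanishes as $G\to\infty$, which is GRPO's *oracle property*.

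An oracle has no need for groups, however. With $G=1$ it achieves $c_1+c_2$. Minimizing (1) gives $G^*=1+\sqrt{c_3/c_1}$ and the value

$$c_1+c_2+2\sqrt{c_1c_3}.\tag{2}$$

Formulas (1) and (2) describe one algorithm, and they leave four questions open.

- **Q1.** *Can another estimator do better with the same groups?*
- **Q2.** *Can adaptive sampling remove the excess $2\sqrt{c_1c_3}$?*
- **Q3.** *Is some critic-free algorithm always within a constant factor of the oracle?*
- **Q4.** *Do the answers carry over to the learned policy?*

Our answers are the following.

1. For Q1, formula (1) is the minimax risk over all problems with given bounds on the three components, up to a relative error $2/\{G(G-1)\}$ (Theorem 4(a)). For large groups, the same curve is optimal for any fixed policy (Theorem 2(a)).
2. For Q2, every sequential algorithm retains at least a fraction $\sqrt{1-1/r}$ of the excess (Theorem 2(b)). This is our main result. A fraction of order $1/r$ can be removed (Theorem 3). The scaling law can therefore be improved, but the improvement vanishes as the effective rank $r$ grows.
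3. The answer to Q3 is no. When $c_1\le c_2$, the sequential minimax risk has order $c_2+\sqrt{c_1c_3}$, which can be arbitrarily larger than the oracle's (Theorem 4(b)).
4. The answer to Q4 is yes, already for quadratic objectives (Theorem 5).

## 2 Related works

### 2.1 Critic-free policy gradients

The leave-one-out baseline appears in Kool et al. (2019) and Ahmadian et al. (2024). The closest works to ours are Zhou et al. (2026) and Gong et al. (2026c). The former prove that GRPO is optimal to first order in $1/G$ among estimators whose baseline depends on the prompt only. Like the theory of Greensmith et al. (2004), this compares baselines rather than arbitrary algorithms, and it discards the term that determines $G^*$. The latter study how to estimate $G^*$. Bansal et al. (2026) use a similar decomposition to study critical batch sizes.

Other methods aim to improve on GRPO by pooling information across prompts or iterations (Zeng et al., 2025; Gong et al., 2026a,b), or by allocating rollouts unevenly (Panaganti et al., 2026; Kim et al., 2026). Our lower bounds allow both pooling and uneven allocation. They are worst-case statements and do not exclude gains on particular problems.

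### 2.2 Lower bounds for policy gradients

Cesani et al. (2026) and Paczolay et al. (2026) prove lower bounds on the rate of policy optimization. Kallus and Uehara (2020) give a first-order efficiency bound for off-policy gradients. GRPO and the oracle share the same rate and, for large $G$, the same leading constant, so bounds of these kinds do not separate them. We know of no earlier lower bound that captures the term $\sqrt{c_1c_3}$.

### 2.3 Grouped and sequential experiments

Prompt values are incidental parameters in the sense of Neyman and Scott (1948). Square-root formulas for group sizes are familiar from multisite trials (Raudenbush and Liu, 2000), and balancing an experiment sequentially goes back at least to Efron (1971). The estimator in Theorem 3 is a version of the intra-block estimator of Yates (1936).

We use the van Trees inequality (Gill and Levit, 1995), and our criterion is in the spirit of second-order minimaxity (Levit, 1980). Armstrong (2022) gives first-order bounds for adaptive designs. Lee and Valiant (2021) reduce adaptive sampling from a population of coins to stopping rules for one coin, and Lemma 6 is the analogue for Fisher information. The main new steps are Lemmas 7 and 8, which control that information to second order, uniformly over stopping rules.

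## 3 Preliminaries

### 3.1 Problem setup

A prompt is a pair $X=(U,\xi)$. The *context* $U$ is visible. The *label* $\xi$ is hidden and describes how the verifier treats this prompt. It represents whatever cannot be predicted about a prompt without sampling it.

A rollout consists of an output $Y\sim\pi_\theta(\cdot\mid U)$ and a possibly random reward $Z\in[0,1]$. Rollouts are i.i.d. given $X$. The score $W=\nabla_\theta\log\pi_\theta(Y\mid U)\in\mathbb R^d$ is bounded and has mean zero given $U$. Every bounded mean-zero $W$ is a score, namely that of $\pi_0\cdot(1+\langle\theta,W\rangle)$ at $\theta=0$.

Write $V(X)=\mathbb E(Z\mid X)$, $g(X)=\mathbb E(WZ\mid X)$ and $g=\mathbb E\,g(X)$. Define

$$c_1=\mathbb E\|g(X)-g\|^2,\qquad c_2=\mathbb E\|W\{Z-V(X)\}-g(X)\|^2,$$
$$c_3=\mathbb E\big[\mathbb E(\|W\|^2\mid X)\operatorname{Var}(Z\mid X)\big]+\mathbb E\|g(X)\|^2.$$

As in the main analysis of Zhou et al. (2026), the GRPO estimator averages $W(Z-\bar Z^-)$ over all rollouts, where $\bar Z^-$ is the mean of the other rewards in the group.

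**Proposition 1 (Scaling law; Gong et al., 2026c, Lemma 1).** *With $B$ i.i.d. prompts and $G\ge2$ rollouts each, the GRPO estimator is unbiased and satisfies (1).*

### 3.2 A sequential meta-algorithm

An *algorithm with budget $N$* is any randomized procedure of the following form.

1. It sees the policy and the contexts of an infinite i.i.d. sequence of prompts.
2. At most $N$ times, it chooses a prompt using everything seen so far and receives a new rollout of it. It may return to earlier prompts.
3. It outputs an arbitrary function $\widehat g$ of its observations.

It has *group size $G$* if it draws exactly $G$ rollouts from each of the first $\lfloor N/G\rfloor$ prompts.

A *local family* is a collection of problems $P_h$, for $h$ near $0\in\mathbb R^d$, with a common policy and context distribution. We require that its gradient $g(h)$ be continuously differentiable with $g(0)=0$, and that the $c_j$ be continuous in $h$. Given $U$, the first $t$ rollouts of a prompt must have a density $L_t(h)$ with respect to a finite product measure, with $L_t$ and $\nabla_hL_t$ bounded and continuous in $h$. All families below have these properties.

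The *local minimax risk* is

$$\mathcal R=\lim_{\rho\downarrow0}\ \liminf_{N\to\infty}\ \inf_{\text{algorithms}}\ \sup_{\|h\|\le\rho}N\,\mathbb E_h\|\widehat g-g(h)\|^2 .$$

We write $\mathcal R_G$ when the infimum is restricted to group size $G$. The algorithm knows the family, and only $h$ is unknown. For a local family, $c_j$ denotes the value at $h=0$.

## 4 Main results

Section 4.1 treats gradient evaluation, first for a given policy and then over all problems with given variance components. Section 4.2 treats the learned policy. All proofs are in the Appendix.

### 4.1 Limits of gradient evaluation

Let $F=F(U)=\mathbb E(WW^\top\mid U)$ be the policy's Fisher information.

**Assumption 1 (Effective rank).** There are constants $K$ and $r\ge1$ such that, in every context, $\|W\|\le K$, $\operatorname{tr}F=1$ and $\|F\|_{\rm op}\le1/r$.

**Theorem 2 (The price of having no critic).** *Fix any policy satisfying Assumption 1. There are local families indexed by $m\in\mathbb N$, with this policy and with binary rewards, for which*

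$$c_1\sim\frac1{4m^2},\qquad c_2\to\frac14,\qquad c_3\to\frac14,\qquad\text{and hence}\quad G^*\sim m,$$

*and for which the following hold as $m\to\infty$.*

*(a) If $G/m$ converges to a positive finite limit, then*
$$\mathcal R_G=c_1+c_2+(1+o(1))\Big(c_1G+\frac{c_3}{G}\Big).$$

*(b) Over all sequential algorithms,*
$$\mathcal R\ \ge\ c_1+c_2+\Big(2\sqrt{1-1/r}-o(1)\Big)\sqrt{c_1c_3}.$$

Three remarks are in order. First, the normalization $\operatorname{tr}F=1$ costs little generality. Suppose only that $\operatorname{tr}F\ge f_0>0$ and $\operatorname{tr}F/\|F\|_{\rm op}\ge r$. Apply the theorem to $W/\sqrt{\operatorname{tr}F}$, and use the rewards $Z\sqrt{f_0/\operatorname{tr}F}$ with the original policy. These take two values in each context. Every risk and every $c_j$ is multiplied by $f_0$, so (a) and (b) still hold.

Second, the ordering $c_1\ll c_2\approx c_3$ agrees with measurements. Gong et al. (2026c) report $c_3/c_2\approx0.9$ on GSM8K and DAPO-Math-17k, with $c_3/c_1\approx291$ and $507$ respectively.

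Third, the proof has a simple interpretation. Let $S_\tau$ be the sum of the scores of $\tau$ rollouts of one prompt. In Fisher information, those rollouts are worth roughly

$$\tau-\frac{\|S_\tau\|^2}{\tau}-\Big(\frac{\tau}{G^*}\Big)^2\tag{3}$$

oracle rollouts. The first loss comes from the unknown value, and the second from reusing one prompt. For a fixed group of size $G^*$, each loss is one rollout on average. A sequential algorithm can try to stop when $S_\tau$ is small, since the baseline has no effect when the scores sum to zero. Part (b) limits what it can gain in this way.

Some gain is possible. Consider the uniform softmax policy on $r+1$ outputs, scaled so that $\|W\|=1$. It satisfies Assumption 1 with this $r$. For an integer $n$, treat each prompt as follows.

1. Draw $3n$ rollouts and compute the imbalance $\chi=\|S_{3n}\|^2/(3n)$.
2. Draw $\lceil n\chi\rceil$ more, for a total of $\tau$.
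3. Return $T/D$, where $T=\sum_{t\le\tau}W_t(Z_t-\bar Z)$, $\bar Z$ is the group's mean reward, and $D=\mathbb E(\tau-\|S_\tau\|^2/\tau)$. The constant $D$ depends only on $n$ and $r$.

The final estimate is the average over prompts.

**Theorem 3 (Improving the scaling law).** *For this policy and every verifier, $\mathbb E(T/D\mid X)=g(X)$. For any sequence of local families with this policy, $c_1>0$ and $c_3/c_1\to\infty$, the rule with $4n\sim\sqrt{c_3/c_1}$ gives*
$$\mathcal R\le c_1+c_2+\Big(2-\frac1{16r}+o(1)\Big)\sqrt{c_1c_3}.$$

For this policy and the families of Theorem 2, the best coefficient of $\sqrt{c_1c_3}$ thus lies between $2-2/r$ and $2-1/(16r)$. GRPO's coefficient is $2$.

We next drop the requirement that groups be large. Given $C=(C_1,C_2,C_3)$ with positive entries, consider all problems with $c_j\le C_j$ for $j=1,2,3$. Let $\mathcal R(C)$ be the lower limit of $N$ times the minimax MSE over this class. Define $\mathcal R_G(C)$ in the same way for group size $G$.

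**Theorem 4 (Minimax risk for given variance components).**

*(a) If $C_3\ge2C_1$, then for every $G\ge2$,*
$$C_1G+C_2+\frac{C_3-2C_1}{G-1}\ \le\ \mathcal R_G(C)\ \le\ C_1G+C_2+\frac{C_3}{G-1}.$$

*(b) If $C_1\le C_2$, then*
$$\max\Big\{C_2,\tfrac18\sqrt{C_1C_3}\Big\}\ \le\ \mathcal R(C)\ \le\ 3C_2+2\sqrt{C_1C_3}.$$

*GRPO achieves both upper bounds.*

The condition in (a) is natural, because $c_3\ge2c_1$ always holds by Cauchy–Schwarz. The two sides differ by at most a fraction $2/\{G(G-1)\}$, which is below $1\%$ at $G=16$.

In (b) the oracle's risk is at most $2C_2$, so the price of having no critic can be an arbitrarily large factor. The example has one parameter and three outputs. Its rewards are not binary.

### 4.2 Limits of policy optimization

An optimization algorithm may also choose, for each rollout, the parameter $\theta\in\Theta$ from which to sample. It returns $\widehat\theta\in\Theta$ and need not use gradients. Let $J(\theta)$ be the expected reward, and let $\Delta(\theta)=\max_\Theta J-J(\theta)$ be the suboptimality gap.

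**Theorem 5 (Suboptimality gap).** *Take any local family, with risk $\mathcal R$, and any $\mu,\varepsilon>0$. There are a ball $\Theta$, a policy class with bounded continuous scores, and verifiers indexed by small $h$, with the following properties.*

*(i) $J_h(\theta)=\mathrm{const}-\frac\mu2\|\theta-\theta_h^*\|^2$, with $\theta_h^*$ in the interior of $\Theta$. At every $\theta$ and $h$, the variance components are within $\varepsilon$ of $c_1,c_2,c_3$. The rewards are binary if those of the family are.*

*(ii) Every sequence of algorithms with budgets $N$ satisfies*
$$\liminf_{N\to\infty}\ \sup_h\ N\,\mathbb E_h\Delta(\widehat\theta)\ \ge\ \frac{\mathcal R-\varepsilon}{2\mu}.$$

*(iii) After $n$ steps of projected GRPO with learning rates $1/(\mu i)$, and with $N=nBG$,*
$$N\,\mathbb E_h\Delta(\theta_n)\le\frac1{2\mu}\Big\{c_1G+c_2+\frac{c_3}{G-1}+(G+2)\varepsilon\Big\}.$$

These objectives satisfy the smoothness and Polyak–Łojasiewicz assumptions of Zhou et al. (2026) with $L=\mu$. Applied to the families of Theorem 2, the result shows that no change of optimizer removes more than a fraction $1-\sqrt{1-1/r}+o(1)$ of tuned GRPO's excess gap over $(c_1+c_2)/(2\mu N)$.

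## 5 Conclusion

The scaling law of GRPO is, in the worst case, a limit on learning without a critic. Other estimators gain almost nothing at a fixed group size. Sequential sampling can remove a fraction of order $1/r$ of the excess over the oracle, and no more.

The results have limits. Theorems 2 and 3 let the budget grow first and $G^*$ second, with the policy fixed. We have not determined the constant in front of $1/r$, or the exact constant in Theorem 4(b). Rollouts come from the given policy, or from the small policy class of Theorem 5, so arbitrary queries to the verifier are not covered. Finally, we study the gradient of the expected reward, without standard-deviation normalization.

## Appendix A: Proofs

For one prompt with a fixed context, let $\mathcal F_t$ be generated by its first $t$ rollouts. Put $S_t=W_1+\dots+W_t$ and $M_t=\nabla_h\log L_t(h)$. Both are martingales starting at zero. By Lemma 6 in Section A.3, a bound $\mathbb E\|M_\tau\|^2\le\iota\,\mathbb E\tau$ for all bounded stopping times gives $\mathcal R\ge\{\operatorname{div}g(0)\}^2/\iota$.

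### A.1 Gradient evaluation

**Proof of Theorem 2.** There are three steps.

*Step (i): Construction.* Fix a smooth odd function $\phi$ with $0\le\phi'\le1$, $\phi(\eta)=\eta$ for $|\eta|\le1/2$, and $\phi'(\eta)=0$ for $|\eta|\ge1$. Set

$$p(\eta)=\frac{1+\sin\phi(\eta)}2,\qquad\delta=m^{-1/3},\qquad a=\frac1{m\sqrt{\operatorname{tr}F^2}}.$$

Then $1/m\le a\le\sqrt d/m$. Given the context, the label is a pair of independent variables $\alpha\sim N(0,\delta^2)$ and $\beta\sim N(h,a^2I_d)$. The reward is

$$Z\sim\mathrm{Bernoulli}\{p(\eta)\},\qquad\eta=\alpha+\langle\beta,W\rangle.\tag{4}$$

The sine makes the information about $\eta$ constant near zero. This prevents an algorithm from gaining by selecting prompts according to their values.

*Step (ii): Variance components.* Let $h=0$. The function $p-1/2$ is odd and $(\alpha,\beta)$ is symmetric, so $g(0)=0$. All derivatives of $p$ are bounded, and therefore $g(X)=p'(\alpha)F\beta+O(\|\beta\|^2)$. Since $\mathbb E\|F\beta\|^2=m^{-2}$,

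$$c_1\sim\frac1{4m^2},\qquad c_3=\mathbb E\{V(1-V)\}+c_1\to\frac14.$$

Next,

$$c_1+c_2=\mathbb E\,\|W\|^2\big[p(\eta)\{1-p(\eta)\}+\{p(\eta)-V\}^2\big],\qquad\operatorname{div}g(0)=\mathbb E\,\|W\|^2p'(\eta).$$

Expand both in $\beta$. The linear terms have mean zero, and the remainders have mean $O(m^{-2})$. Also $p(\alpha)\{1-p(\alpha)\}=(1-\alpha^2)/4+O(\alpha^4)$ and $p'(\alpha)=1/2-\alpha^2/4+O(\alpha^4)$. Thus $c_1+c_2$ and $\{\operatorname{div}g(0)\}^2$ both equal $(1-\delta^2)/4+O(m^{-4/3})$. In particular,

$$\{\operatorname{div}g(0)\}^2=c_1+c_2+o(1/m)\to\tfrac14,\qquad\sqrt{c_1c_3}\sim\frac1{4m}.\tag{5}$$

*Step (iii): Information.* Let $\gamma=\sqrt{1-1/r}$. Fix $\kappa\in\{1/2,1/3,\dots\}$, a context, and $\|h\|\le1/m$. Lemmas 7 and 8 show that, uniformly over these contexts, parameters and stopping times $1\le\tau\le m^4$,

$$\mathbb E\|M_\tau\|^2\le\Big(1-\frac{2\gamma-4\kappa-o(1)}m\Big)\mathbb E\tau.\tag{6}$$

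We extend (6) to every bounded $\tau$. Since $\mathcal F_0$ is trivial, we may assume $\tau\ge1$. Differentiating the density of $\beta$ gives $M_\tau=\mathbb E(\zeta\mid\mathcal F_\tau)/a$, where $\zeta=(\beta-h)/a$ is standard normal. For large $m$,

$$\mathbb E\big[\|M_\tau\|^2;\tau>m^4\big]\le m^2\Big\{\sqrt m\,\frac{\mathbb E\tau}{m^4}+\mathbb E\big[\|\zeta\|^2;\|\zeta\|^2>\sqrt m\big]\Big\}\le2m^{-3/2}\,\mathbb E\tau.$$

The contribution of $\{\tau\le m^4\}$ is at most $\mathbb E\|M_{\tau\wedge m^4}\|^2$. So (6) holds for all bounded $\tau$. Lemma 6, (5) and $1/(1-x)\ge1+x$ give

$$\mathcal R\ge c_1+c_2+(2\gamma-4\kappa-o(1))\sqrt{c_1c_3}.$$

The families do not depend on $\kappa$, so letting $\kappa\to0$ proves (b).

For (a), let $G/m\to s_0$ and choose $\kappa$ with $\kappa^3<s_0<1/\kappa$. For $\tau=G$ and large $m$, the variable $H$ of Lemma 7 has mean $1+(G/m)^2$. Hence

$$\mathbb E\|M_G\|^2\le G\Big(1-\frac{s_0+1/s_0-o(1)}m\Big).$$

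Since $c_1G+c_3/G\sim(s_0+1/s_0)/(4m)$, Lemma 6 and (5) give the lower bound. Proposition 1 gives the upper bound. ∎

**Proof of Theorem 3.** Let $P$ be the projection onto the zero-sum vectors of $\mathbb R^{r+1}$. The score is $W=\sqrt{(r+1)/r}\,Pe_Y$, so $F=P/r$. Every function of $Y$ is affine in $W$. It follows that

$$\mathbb E(Z\mid X,Y)=V(X)+r\langle g(X),W\rangle.$$

Put $\bar W=S_\tau/\tau$ and $\Sigma=\sum_{t\le\tau}(W_t-\bar W)(W_t-\bar W)^\top$. Then $T=\sum_t(W_t-\bar W)Z_t$ and $\mathbb E\operatorname{tr}\Sigma=D$. The stopping rule ignores rewards. Given $X$ and the outputs, the rewards are therefore independent and $T$ has mean $r\Sigma g(X)$.

The rule is invariant under relabeling the outputs. Hence $\mathbb E\Sigma=(D/r)P$ and $\mathbb E\Sigma^2=(\mathbb E\operatorname{tr}\Sigma^2/r)P$, and each output contributes equally to $\mathbb E\operatorname{tr}\Sigma$. This proves unbiasedness and gives

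$$\mathbb E\|T\|^2=\bar c_1\,r\,\mathbb E\operatorname{tr}\Sigma^2+D\,\mathbb E\operatorname{Var}(Z\mid X,Y),\qquad\bar c_1=c_1+\|g\|^2.$$

Because $\|W\|=1$, we have $\mathbb E\operatorname{Var}(Z\mid X,Y)\le\mathbb E\operatorname{Var}(Z\mid X)=\bar c_1+c_2\le c_3$. Therefore

$$\mathbb E\tau\cdot\mathbb E\|T/D\|^2\le\bar c_1+c_2+\bar c_1\frac{\mathbb E\tau\cdot r\,\mathbb E\operatorname{tr}\Sigma^2}{D^2}+c_3\frac{\mathbb E(\|S_\tau\|^2/\tau)}D.\tag{7}$$

Let $m=4n\to\infty$. The variable $\chi-1$ converges in law and in all moments to $\psi=\chi^2_r/r-1$, which satisfies $\mathbb E\psi=0$, $\mathbb E\psi^2=2/r$ and $\mathbb E\psi^3=8/r^2$. Likewise $\tau/m$ converges to $1+\psi/4$. Thus $\mathbb E\tau\sim m$ and $\mathbb E\tau^2\sim m^2\{1+1/(8r)\}$.

Given the first stage, $\|S_\tau\|^2$ has mean $\tau+3n(\chi-1)$. Consequently

$$\mathbb E\frac{\|S_\tau\|^2}\tau\to1+\frac34\,\mathbb E\frac{\psi}{1+\psi/4}=1-\frac3{16}\,\mathbb E\frac{\psi^2}{1+\psi/4}\le1-\frac3{8(r+1)}.$$

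The last step is Cauchy–Schwarz, which bounds the expectation below by $(\mathbb E\psi^2)^2/\mathbb E\{\psi^2(1+\psi/4)\}=2/(r+1)$. In particular $D\sim m$.

Moreover $0\preceq\Sigma\preceq\sum_{t\le\tau}W_tW_t^\top$. By Wald's identity, this sum differs from $\tau F$ by a matrix whose squared Frobenius norm has mean at most $\mathbb E\tau$. So $r\,\mathbb E\operatorname{tr}\Sigma^2\le(1+o(1))\mathbb E\tau^2$. At $h=0$, with $m\sim\sqrt{c_3/c_1}$, the right side of (7) is at most

$$c_1+c_2+\Big(2+\frac1{8r}-\frac3{8(r+1)}+o(1)\Big)\sqrt{c_1c_3}.$$

The coefficient is at most $2-1/(16r)+o(1)$, because $r+1\le2r$.

To respect the budget, use $\lfloor(1-N^{-1/4})N/\mathbb E\tau\rfloor$ prompts and output zero if the rollouts run out. For fixed $n$, $\tau$ is bounded, so Hoeffding's inequality shows that this has probability $o(1/N)$. Continuity in $h$ completes the proof. ∎

**Proof of Theorem 4.** The upper bounds follow from (1), taking $G=1+\lceil\sqrt{C_3/C_1}\rceil$ in (b).

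*Lower bound in (a).* We build one scalar family for each term of (1). In each, $W=\pm w$ with probability $\epsilon/2$ each, and $W=0$ otherwise. Let $I$ be an upper bound on the information in one group as $h\to0$. Call $G\,g'(0)^2/I$ the family's *contribution*. Let $e>0$ be small.

*Family 1.* Take $\epsilon=1$ and $w^2=4C_1$. The label $\xi=\pm1$ has mean $h$, and $Z=(1+\xi\operatorname{sign}W)/2$. Then $g(X)=\xi w/2$, and the components are $(C_1,0,2C_1)$. A group reveals only $\xi$, so $I=1$. The contribution is $C_1G$.

*Family 2.* Take $\epsilon=e$ and $\epsilon w^2=4C_2$. Let $Z=1/2$ if $W=0$, and $Z\sim\mathrm{Bernoulli}\{(1+h\operatorname{sign}W)/2\}$ otherwise. Then $g=\epsilon wh/2$, and the components are $(0,C_2,eC_2)$. Each rollout carries information $\epsilon/(1-h^2)$. The contribution is $C_2$.

*Family 3.* Let $\lambda$ be a smooth, compactly supported density with mean zero, variance one and Fisher information $I_\lambda$. We can make $I_\lambda$ arbitrarily close to one by smoothly cutting off the square root of the normal density. Put $C_3'=C_3-2C_1$, $\epsilon=e^3$ and $\epsilon w^2e^4=C_3'$. With independent draws $\zeta_0,\zeta_1,\dots$ from $\lambda$, let

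$$\xi=\tfrac12+e\zeta_0,\qquad Z_t=\begin{cases}\xi+e^2\zeta_t,&W_t=0,\\ \xi+h\operatorname{sign}W_t+e^3\zeta_t,&W_t\ne0.\end{cases}$$

The rewards lie in $[0,1]$ for small $e$ and $h$. Here $V=\xi$ and $g(X)=\epsilon wh$, and the components are at most $(0,e^2C_3',C_3')$.

To bound $I$, condition on the scores, and recall that revealing a latent variable can only increase information.

- If all scores vanish, the information is zero.
- Exactly one score $W_t$ is nonzero with probability at most $G\epsilon$. Reveal $\xi+h\operatorname{sign}W_t$. Given this variable, the law of $Z_t$ is free of $h$. The information is at most $I_\lambda\{e^{-2}+(G-1)e^{-4}\}$.
- Two or more scores are nonzero with probability at most $G^2\epsilon^2$. Reveal $\xi$. The information is at most $I_\lambda Ge^{-6}$.

So we may take $I=I_\lambda G\epsilon e^{-4}(G-1+e^2+G^2e)$. The contribution tends to $C_3'/\{I_\lambda(G-1)\}$ as $e\to0$.

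Now let the context $j$ be uniform on $\{1,2,3\}$. In context $j$, use family $j$ with parameter $h_j$, placing its score, multiplied by $\sqrt3$, in coordinate $j$. At $h=0$ the variance components add. Coordinate $j$ has derivative $g_j'(0)/\sqrt3$ and information at most $I_j/3$ per group. Substitute $h_j=\{g_j'(0)/I_j\}\widetilde h_j$ and apply Lemma 6 to $\widetilde h$. This bounds $\mathcal R_G$ below by the sum of the three contributions.

Finally, multiply all scores by a constant slightly below one. For small $e$ and $h$, the problems then lie in the class. Let $e\to0$, and then let $I_\lambda$ and that constant tend to one. This proves (a).

*Lower bound in (b).* Family 2 lies in the class when $2eC_2\le C_3$. Its rollouts are i.i.d., so Lemma 6 gives $\mathcal R(C)\ge C_2$. If $C_3<64C_1$, then $\sqrt{C_1C_3}/8<C_2$ and we are done. Otherwise, set

$$\delta=\Big(\frac{C_1}{64C_3}\Big)^{1/4}\le\frac18,\qquad\epsilon=8\delta^2,\qquad p_0=\frac{1-\epsilon}2,\qquad w^2=\frac{C_1}{2\delta^2}=4\sqrt{C_1C_3}.$$

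The label $\xi=\pm1$ has mean $h$, and there are three outputs.

| Output | Probability | Score | Reward |
|---|---|---|---|
| 1 | $p_0$ | $0$ | $\mathrm{Bernoulli}(1/2+2\xi\delta)$ |
| 2 | $p_0$ | $-w/p_0$ | $1/2$ |
| 3 | $\epsilon$ | $w/\epsilon$ | $1/2+\xi\delta$ |

Direct calculation gives $V=1/2+\xi\delta$, $g(X)=w\delta\xi$ and $\operatorname{Var}(Z\mid X)\le p_0/4$. For every $h$, we therefore have $c_1\le w^2\delta^2\le C_1$ and $c_2=w^2\delta^2(1/p_0-1)\le C_1\le C_2$. Also

$$c_3\le w^2\Big(\frac{1+\epsilon}{8\epsilon}+\delta^2\Big)\le\frac{w^2}{32\delta^2}=C_3.$$

Let $x_t=\mathbb E(\xi\mid\mathcal F_t)$, so that $M_t=(x_t-h)/(1-h^2)$. Condition on $\mathcal F_t$ and the next output. The mean square of $x_{t+1}-x_t$ is zero for output 2 and at most one for output 3. For output 1 the reward is binary, so the mean square equals

$$\frac{\operatorname{Cov}(\xi,Z)^2}{\operatorname{Var}(Z)}=\frac{16\delta^2(1-x_t^2)^2}{1-16\delta^2x_t^2}\le16\delta^2.$$

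Since $16p_0\delta^2+\epsilon\le16\delta^2$, we get $\mathbb E\|M_\tau\|^2\le16\delta^2(1-h^2)^{-2}\,\mathbb E\tau$. Lemma 6 gives $\mathcal R(C)\ge(w\delta)^2/(16\delta^2)=\sqrt{C_1C_3}/4$. ∎

### A.2 Policy optimization

**Proof of Theorem 5.** Let $\pi_0$ be the family's policy, and fix a small $\kappa>0$. Append a sign $u=\pm1$ to each output and define

$$\pi_\theta(y,u\mid U)=\tfrac12\pi_0(y\mid U)\,f_\theta,\qquad f_\theta=1+\langle\theta,W\rangle-\frac\mu\kappa u\|\theta\|^2.$$

Let $\Theta$ be a ball about zero on which $|f_\theta-1|\le\kappa$. The new reward is the old reward $Z$ with probability $1-\kappa$, and $(1+u)/2$ otherwise. Then

$$J_h(\theta)=\mathrm{const}+(1-\kappa)\langle\theta,g(h)\rangle-\frac\mu2\|\theta\|^2,\qquad\theta_h^*=\frac{(1-\kappa)g(h)}\mu.$$

As the radius of $\Theta$ shrinks, $f_\theta\to1$ and the new score tends to $W$, uniformly. The reward changes with probability at most $\kappa$. Choosing $\kappa$, then the radius, and then the range of $h$ small enough gives (i).

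For (ii), simulate the optimization algorithm inside the original family. When it requests a rollout from $\pi_\theta$, draw an original rollout of that prompt and a uniform sign. Accept with probability $f_\theta/(1+\kappa)$, and repeat until acceptance. Then randomize the reward as above. The accepted rollout has the required law.

Given the past, each trial succeeds with probability exactly $1/(1+\kappa)$. So $\lceil(1+2\kappa)N\rceil$ trials suffice, except with probability exponentially small in $N$. Output $\widehat g=\mu\widehat\theta/(1-\kappa)$, or zero if the trials run out. Then

$$\mathbb E_h\|\widehat g-g(h)\|^2\le\frac{2\mu}{(1-\kappa)^2}\,\mathbb E_h\Delta(\widehat\theta)+o(1/N).$$

By the definition of $\mathcal R$, the left side of (ii) is at least $(1-\kappa)^2\mathcal R/\{2\mu(1+2\kappa)\}$. This suffices for small $\kappa$.

For (iii), let $v$ be the expression in braces. By (i) and Proposition 1, each gradient estimate has MSE at most $v/(BG)$. Projection is nonexpansive, so $e_i=\mathbb E\|\theta_i-\theta_h^*\|^2$ satisfies

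$$i^2e_i\le(i-1)^2e_{i-1}+\frac v{\mu^2BG}.$$

Summing gives $\mathbb E\Delta(\theta_n)=\mu e_n/2\le v/(2\mu N)$. ∎

### A.3 Auxiliary lemmas and their proofs

**Lemma 6 (Reduction to one prompt).** *Suppose a local family satisfies $\mathbb E_h\|M_\tau\|^2\le\iota(h)\,\mathbb E_h\tau$ for every context, every bounded stopping time and all small $h$, where $\iota(h)\to\iota>0$ as $h\to0$. Then $\mathcal R\ge\{\operatorname{div}g(0)\}^2/\iota$. The same bound holds for $\mathcal R_G$ if the hypothesis holds for $\tau=G$, on average over contexts.*

*Proof.* Let $\tau_b$ be the number of rollouts of prompt $b$. Given the contexts and the algorithm's random seed, the transcript has likelihood $\prod_bL_{b,\tau_b}(h)$ and score $\sum_bM_{b,\tau_b}$. The prompts are independent, so this score has martingale increments in the order of sampling. The information matrix $I_N$ thus satisfies

$$\operatorname{tr}I_N(h)=\sum_b\mathbb E\sum_{t\le\tau_b}\|M_{b,t}-M_{b,t-1}\|^2=\sum_b\mathbb E\|M_{b,\tau_b}\|^2.$$

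Condition also on the entire rollout sequences of all prompts other than $b$. Then $\tau_b$ is a bounded stopping time for prompt $b$. Hence $\operatorname{tr}I_N(h)\le\iota(h)N$. For group size $G$, this inequality is immediate from independence.

We use the van Trees inequality in the following form (Gill and Levit, 1995). For a smooth, compactly supported prior density $\nu$ with finite Fisher information,

$$\int\mathbb E_h\|\widehat g-g(h)\|^2\,\nu\,dh\ \ge\ \frac{\big(\int\operatorname{div}g\;\nu\,dh\big)^2}{\int\operatorname{tr}I_N\;\nu\,dh+\int\|\nabla\nu\|^2/\nu\,dh}.$$

Take $\nu$ supported in $\{\|h\|\le\rho\}$ and multiply by $N$. Let $N\to\infty$ and then $\rho\to0$. ∎

The last two lemmas concern the family (4), with a fixed context, $\|h\|\le1/m$ and $\kappa\in\{1/2,1/3,\dots\}$. For a bounded stopping time $\tau$, define

$$s=\frac\tau m,\qquad q=\frac{\|S_\tau\|^2}m,\qquad v=\max(s,\kappa^3),\qquad\sigma=\min(s,1/\kappa),$$
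$$H=\frac qv+2\sigma s-\sigma^2.$$

For $\kappa^3\le s\le1/\kappa$ we have $H=q/s+s^2$, the loss in (3) with $m$ in place of $G^*$. Wald's identity gives $\mathbb Eq=\mathbb Es$. Constants in $O(\cdot)$ depend only on $d,K,\kappa$ and $\phi$.

**Lemma 7 (Information in one prompt).** *If $1\le\tau\le m^4$, then*
$$\mathbb E\|M_\tau\|^2\le\mathbb E\tau-\mathbb EH+O(m^{-1/4})\,\mathbb Es.$$

*Proof.* *Step (i): The score with known label.* Let $\ell(z,\eta)$ be the Bernoulli log-likelihood in (4). Put $\dot\ell_t=\partial_\eta\ell(Z_t,\eta_t)$ and $\omega_t=-\partial_\eta^2\ell(Z_t,\eta_t)$. All derivatives of $\ell$ are bounded. Given the label, the past and $W_t$, we have

$$\mathbb E\dot\ell_t=0,\qquad\mathbb E\dot\ell_t^2=\mathbb E\omega_t=\frac{p'(\eta_t)^2}{p(\eta_t)\{1-p(\eta_t)\}}=\phi'(\eta_t)^2\le1.\tag{8}$$

For $|\eta_t|\le1/2$, the last quantity equals one and $\omega_t=1/(1\pm\sin\eta_t)$.

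Let $A=\sum_{t\le\tau}\dot\ell_tW_t$. Writing $\beta=h+a\zeta$ and differentiating under the integral shows that $M_\tau=\mathbb E(A\mid\mathcal F_\tau)$. By (8) and optional stopping, $\mathbb E\|A\|^2\le\mathbb E\tau$. Therefore

$$\mathbb E\|M_\tau\|^2\le\mathbb E\tau-\mathbb E\|A-M_\tau\|^2.\tag{9}$$

*Step (ii): Integration by parts.* Put $x_t=(1,W_t^\top)^\top$ and $\Lambda=\operatorname{diag}(\delta^{-2},a^{-2}I_d)$. Given $\mathcal F_\tau$, the label $(\alpha,\beta)$ has a density $e^{-\Psi}$ with Gaussian tails. Differentiating in $(\alpha,\beta)$ gives

$$\nabla^2\Psi=\sum_{t\le\tau}\omega_tx_tx_t^\top+\Lambda,\qquad\nabla A=-\sum_{t\le\tau}\omega_tW_tx_t^\top.$$

Under this posterior, $\mathbb E(f\,\partial_j\Psi)=\mathbb E(\partial_jf)$ whenever $f$ and its gradient have polynomial growth. Apply this with $f=1$ and with the coordinates of $A$ and $\nabla\Psi$. For any bounded $\mathcal F_\tau$-measurable $d\times(1+d)$ matrix $Q$, expanding $\mathbb E\|A-M_\tau+Q\nabla\Psi\|^2\ge0$ then gives

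$$\mathbb E\|A-M_\tau\|^2\ge\mathbb E\,\Xi,\qquad\Xi=\sum_{t\le\tau}\omega_t\big\{2\langle W_t,Qx_t\rangle-\|Qx_t\|^2\big\}-\operatorname{tr}(Q\Lambda Q^\top).\tag{10}$$

*Step (iii): Choice of $Q$.* Take $Qx_t=u+\Gamma W_t$, where

$$u=\frac{S_\tau}{mv},\qquad\Gamma=\frac{\sigma F}{m\operatorname{tr}F^2}.$$

Then $\mathbb E\|u\|^2=O(1/m)\,\mathbb Es$ and $\|\Gamma\|_{\rm op}=O(1/m)$. With $D_1=\sum_{t\le\tau}(\omega_t-1)W_t$, we have $\Xi=\Xi_1+\Xi_2-\Xi_3$, where

$$\begin{aligned}
\Xi_1&=2\langle u,S_\tau+D_1\rangle-\|u\|^2\Big(\sum_t\omega_t+\delta^{-2}\Big),\\
\Xi_2&=2\sum_t\omega_tW_t^\top\Gamma W_t-a^{-2}\operatorname{tr}\Gamma^2,\\
\Xi_3&=2\langle u,\Gamma(S_\tau+D_1)\rangle+\sum_t\omega_t\|\Gamma W_t\|^2.
\end{aligned}$$

Let $\mathcal E=\{|\alpha|+K\|\beta\|\le m^{-1/4}\}$. Its complement has probability $O(\exp(-cm^{1/6}))$ for some $c>0$. Since $\tau\le m^4$, both $\Xi$ and $H$ are bounded by a polynomial in $m$. Since also $\mathbb Es\ge1/m$, the complement contributes $O(m^{-1/4})\,\mathbb Es$ to their means.

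On $\mathcal E$ we have $\omega_t=1+O(m^{-1/4})$. By (8), the sum defining $D_1$ is then a martingale given the label. Hence $\mathbb E(\|D_1\|^2;\mathcal E)=O(m^{1/2})\,\mathbb Es$. We bound the three terms on $\mathcal E$.

- We have $\langle u,S_\tau\rangle=q/v$ and $\tau\|u\|^2=sq/v^2\le q/v$. So
$$\Xi_1\ge q/v-O(m^{-1/4})\,q-2\|u\|\|D_1\|-m^{2/3}\|u\|^2.$$
Each of the three errors has mean $O(m^{-1/4})\,\mathbb Es$, using Cauchy–Schwarz for the second.
- We have $a^{-2}\operatorname{tr}\Gamma^2=\sigma^2$. Let $D_2=\sum_{t\le\tau}(W_t^\top FW_t/\operatorname{tr}F^2-1)$, a stopped martingale with bounded increments. Then
$$\Xi_2\ge2\sigma s-\sigma^2-2\sigma|D_2|/m-O(m^{-1/4})\,s.$$
Since $\sigma^2\le s/\kappa$ and $\mathbb ED_2^2=O(m)\,\mathbb Es$, we have $\mathbb E(\sigma|D_2|)/m=O(m^{-1/2})\,\mathbb Es$.
- Cauchy–Schwarz and $\mathbb E\|S_\tau\|^2=m\,\mathbb Es$ give $\mathbb E(|\Xi_3|;\mathcal E)=O(1/m)\,\mathbb Es$.

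Thus $\mathbb E\,\Xi\ge\mathbb EH-O(m^{-1/4})\,\mathbb Es$. Combining this with (9) and (10) proves the lemma. ∎

**Lemma 8 (The limit of score balancing).** *Let $\gamma=\sqrt{1-1/r}$. Every bounded stopping time satisfies*
$$\mathbb EH\ge\{2\gamma-4\kappa-O(m^{-1/2})\}\,\mathbb Es.$$

*Proof.* We use a smoothed version of $2\sqrt{qs}$, which is a lower bound for $q/s+s^2$. Let $f(x)=(\|x\|^2+\kappa^6)^{1/2}$, and put

$$f_t=f(S_t/\sqrt m),\qquad T_t=(t/m+\kappa^4)^{1/2},\qquad\Phi_t=2T_t(f_t-\kappa^3).$$

Then $\Phi_0=0$. The third derivatives of $f$ are bounded, and Assumption 1 gives

$$\operatorname{tr}\{F\nabla^2f(x)\}=\frac1{f(x)}\Big(1-\frac{x^\top Fx}{f(x)^2}\Big)\ge\frac{\gamma^2}{f(x)}.$$

The score $W_{t+1}$ is independent of $\mathcal F_t$. By Taylor's theorem,

$$\mathbb E(f_{t+1}-f_t\mid\mathcal F_t)\ge\frac{\gamma^2}{2mf_t}-O(m^{-3/2}).$$

Also $T_{t+1}-T_t\ge1/(2mT_{t+1})$ and $T_{t+1}\ge\kappa^2$. Write

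$$\Phi_{t+1}-\Phi_t=2T_{t+1}(f_{t+1}-f_t)+2(T_{t+1}-T_t)(f_t-\kappa^3).$$

For $t<m/\kappa$, it follows that

$$m\,\mathbb E(\Phi_{t+1}-\Phi_t\mid\mathcal F_t)\ge\frac{\gamma^2T_{t+1}}{f_t}+\frac{f_t}{T_{t+1}}-\kappa-O(m^{-1/2})\ge2\gamma-\kappa-O(m^{-1/2}).$$

Let $\tau'=\min(\tau,m/\kappa)=m\sigma$ and $q'=\|S_{\tau'}\|^2/m$. Optional stopping gives

$$\mathbb E\Phi_{\tau'}\ge\{2\gamma-\kappa-O(m^{-1/2})\}\,\mathbb E\sigma,\qquad\mathbb Eq'=\mathbb E\sigma.\tag{11}$$

We now compare $\Phi_{\tau'}$ with $H$, using $f_{\tau'}-\kappa^3\le\min\{\sqrt{q'},\,q'/(2\kappa^3)\}$.

- If $s<\kappa^3$, then $T_{\tau'}\le1$, so $\Phi_{\tau'}\le q/\kappa^3\le H$.
- If $\kappa^3\le s\le1/\kappa$, then $\Phi_{\tau'}\le2(1+\kappa)\sqrt{sq}\le(1+\kappa)H$.
- If $s>1/\kappa$, then $\Phi_{\tau'}\le2(1+\kappa)\sqrt{\sigma q'}\le(1+\kappa)(\kappa q'+\sigma^2)$, while $H\ge\sigma^2+2(s-\sigma)$.

In every case,

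$$H\ge\frac{\Phi_{\tau'}}{1+\kappa}-\kappa q'+2(s-\sigma).$$

Take expectations and apply (11). The coefficient of $\mathbb E\sigma$ is at least $2\gamma-4\kappa-O(m^{-1/2})$, and the coefficient of $\mathbb E(s-\sigma)$ is $2$. This proves the lemma. ∎
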